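\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Variational Inequalities of Bayesian Auction Games:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric equilibria of sealed-bid auctions solve a variational inequality (VI) on a set of increasing bid functions. Bichler, Lunowa, Oberlechner, Pieroth and Wohlmuth showed that this VI is quasi-monotone in neither the first- nor the second-price auction, that only the second-price auction satisfies the Minty condition, and that the VI nevertheless singles out the equilibrium. We give a simpler, self-contained proof. A single construction replaces their three counterexamples, and its verification reduces to the strict convexity of $z\mapsto 1/z$. It applies to any number of bidders and to general priors. Uniqueness in the first-price auction is proved by elementary calculus, including on the boundary of the strategy set.
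\end{abstract}

\section{Introduction}

A bidder in a sealed-bid auction knows her own value but only the distribution of the values of her rivals. The usual prediction for such a game is a Bayes--Nash equilibrium (BNE), a profile of bid functions that are best responses to each other. Closed forms go back to \citet{vickrey1961}, but they are rare outside the symmetric model with independent private values. Other models have to be solved numerically.

\subsection{Learning in auctions}

One numerical approach is to adjust a bid function repeatedly along the gradient of the bidder's payoff. The rest points of the projected method solve a variational inequality (VI). Standard convergence guarantees require some form of monotonicity of the gradient, or a solution of the associated Minty inequality (MVI); see, e.g., \citet{song2020}. It therefore matters whether auctions meet these requirements, and whether they have rest points other than the equilibrium.

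\citet{bichler2023} studied these questions for bid functions with slope at least $\delta>0$. Their main result has four parts.
\begin{enumerate}
\item[(a)] In the second-price auction, truthful bidding is the only symmetric BNE, the only solution of the VI, and the only solution of the MVI.
\item[(b)] In both the first- and the second-price auction, quasi-monotonicity fails. Hence pseudo-monotonicity and monotonicity fail as well.
\item[(c)] In the first-price auction, the classical equilibrium is the only symmetric BNE and the only interior solution of the VI.
\item[(d)] In the first-price auction, the MVI has no solution, and it is violated arbitrarily close to the equilibrium.
\end{enumerate}

\subsection{Contributions}

We prove (a)--(d) from the definitions. The main simplification concerns (b) and (d). Their original proofs use three separate piecewise linear examples and rest on the signs of five integrals, whose evaluation is left to the reader. We use only that the slope of a bid function enters the gradient through its reciprocal. Adding a narrow tent to the function replaces a slope $m$ by $m+s$ and $m-s$, and
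\begin{equation}\label{eq:convex}
\frac1{m+s}+\frac1{m-s}-\frac2m>0\qquad(0<s<m).
\end{equation}
If two copies of a bid function receive equal tents at adjacent places, all other terms cancel to leading order. By \eqref{eq:convex}, the gradient at each copy then points away from the other copy. This one pair gives (b) for both payment rules, and it also gives (d).

We also obtain the derivative for both auctions in one step, and we prove (c) without the Picard--Lindel\"of theorem or an imported theorem on uniqueness of equilibria. The original argument for (a) is already short, and we keep it.

The table compares the scope of the statements. Here $n$ is the number of bidders, $f$ is the bounded density of the prior, and $\delta^*$ is the infimum of the slope of the first-price equilibrium. For two bidders with uniform values, $\delta^*=\frac12$. The original range of $\delta$ in (c) needs a small correction, see Remark~\ref{rem:range}.

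\begin{center}\small
\begin{tabular}{lll}
\toprule
Part & \citet{bichler2023} & This paper (every $n\ge2$)\\
\midrule
(a) & any $n$ and $f$, $\delta\le1$ & Lemma~\ref{la:SP}: the same\\
(b), second price & $n=2$, uniform, $\delta<9/100$ & Proposition~\ref{prop:mono}: any $f$, $\delta<1$\\
(b), first price & $n=2$, uniform, $\delta\le1/10$ & Proposition~\ref{prop:mono}: any $f$, $\delta<1$\\
(c) & any $n$, Lipschitz $f>0$, interior & Lemma~\ref{la:FP}: continuous $f>0$, all solutions\\
(d) & $n=2$, uniform, $\delta\le1/5$ & Lemma~\ref{la:minty}: continuous $f>0$, $\delta<\delta^*$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Literature}

The \emph{equilibria} of both auctions are classical, and our verification of them is the textbook one \citep{krishna2009}. For uniqueness of the first-price BNE, \citet{bichler2023} refer to that book and to \citet{chawla2013}. As \citet{hoehener2026} point out, uniqueness in the unrestricted game does not automatically carry over to a game with restricted deviations. We prove it directly for the restricted game.

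The \emph{variational analysis} of \citet{bichler2023} has two later versions \citep{bichler2025a,bichler2025b}. We know these only from their abstracts, and our comparisons refer to the arXiv text. The work closest to our construction is \citet[Theorem~1]{hoehener2026}. For Bertrand competition with $\mathrm{Beta}(1,\ell)$ costs, they refute the Minty condition by perturbing the equilibrium with one shrinking tent, a shape already used by \citet{bichler2023}. Their leading term has the same form as ours. \citet[Proposition~2.8]{bichler2026} establish local failure of weighted Minty conditions for every continuous positive density. Thus neither the generality of (d) nor the expansion for a single tent is new. What we add is the second tent. It allows the construction to start from a strategy that is not an equilibrium, and it removes the dependence on the payment rule, so that (b) needs no examples of its own. The idea that two independent violations of monotonicity destroy quasi-monotonicity is familiar for separable operators \citep{crouzeix1994} and, earlier, for quasiconvex sums \citep{debreu1982}.

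On \emph{convergence}, \citet{bichler2026} use viscosity solutions and a comparison principle to show that pointwise symmetric gradient play reaches the first-price equilibrium from every feasible starting point. This goes beyond (a)--(d), and we do not reprove it. Our identity \eqref{eq:error} is their equation~(1.1) in different notation. None of the results in this section is assumed below.

\section{Preliminaries}

We first fix the model and the three solution concepts, and then compute the derivative of the payoff.

\subsection{Symmetric auctions with independent private values}

There are $n\ge2$ risk-neutral bidders. Their values are drawn independently from a distribution function $F$ that is Lipschitz and strictly increasing on $[0,1]$, with density $f$. The highest value among $n-1$ rivals has distribution function $G:=F^{n-1}$ and density $g:=(n-1)F^{n-2}f$. Note that $g>0$ holds $F$-a.e.

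Let $V$ be the space of absolutely continuous functions on $[0,1]$ with norm $\|v\|_V:=\int_0^1(|v|+|v'|)\diff F$. For $\delta>0$, the admissible strategies form the convex set
\[
\B_\delta:=\{\beta\in V:\ \beta\text{ is increasing},\ \beta(0)=0,\ \beta(1)\le1,\ \beta'\ge\delta\ F\text{-a.e.}\}.
\]
The highest bid wins. The winner pays her own bid in the first-price auction ($\theta=1$) and the highest rival bid in the second-price auction ($\theta=0$). Let $U(\beta,\tilde\beta)$ be the expected payoff from $\beta$ when all rivals use $\tilde\beta$. For $v\in V$, put
\[
DU(\beta,\tilde\beta)[v]:=\lim_{\varepsilon\to0}\frac{U(\beta+\varepsilon v,\tilde\beta)-U(\beta,\tilde\beta)}{\varepsilon},
\qquad DU(\beta):=DU(\beta,\beta).
\]

\begin{problem}[Symmetric solution concepts]
Find $\beta\in\B_\delta$ satisfying, respectively,
\begin{align}
U(\gamma,\beta)&\le U(\beta,\beta) &&\forall\gamma\in\B_\delta,\tag{BNE}\label{BNE}\\
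DU(\beta)[\gamma-\beta]&\le0 &&\forall\gamma\in\B_\delta,\tag{VI}\label{VI}\\
DU(\gamma,\tilde\gamma)[\gamma-\beta]&\le0 &&\forall\gamma,\tilde\gamma\in\B_\delta.\tag{MVI}\label{MVI}
\end{align}
\end{problem}

The operator $DU$ is \emph{quasi-monotone} if
\begin{equation}\label{eq:quasi}
DU(\beta)[\gamma-\beta]<0\quad\Longrightarrow\quad DU(\gamma)[\gamma-\beta]\le0\qquad\forall\beta,\gamma\in\B_\delta.
\end{equation}
It is \emph{pseudo-monotone} if the same holds with $\le$ in the premise, and \emph{monotone} if $DU(\gamma)[\gamma-\beta]\le DU(\beta)[\gamma-\beta]$ for all $\beta,\gamma\in\B_\delta$. Either property implies \eqref{eq:quasi}.

\subsection{The Gateaux derivative}

Let $H$ be the distribution function of the highest rival bid when the rivals use $\tilde\beta$, so that $H\circ\tilde\beta=G$. We suppress the argument $x$ where no confusion can arise.

\begin{lemma}\label{la:derivative}
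For $\beta,\tilde\beta\in\B_\delta$ and $v\in V$,
\begin{align}
DU(\beta,\tilde\beta)[v]&=\int_0^1\big[(x-\beta)H'(\beta)-\theta H(\beta)\big]\,v\diff F,\label{eq:DU}\\
DU(\beta)[v]&=\int_0^1r_\beta\,v\diff F,\qquad r_\beta:=\frac{(x-\beta)\,g}{\beta'}-\theta G.\label{eq:r}
\end{align}
These functionals are bounded on $V$. Every solution of \eqref{BNE} or of \eqref{MVI} solves \eqref{VI}.
\end{lemma}

\begin{proof}
Every $\beta\in\B_\delta$ satisfies $f\le\delta^{-1}\|f\|_\infty\,\beta'$ a.e., so its bid distribution $F\circ\beta^{-1}$ is Lipschitz. Hence ties have probability zero, $H$ is Lipschitz, and $H$ is differentiable at $\beta(x)$ for $F$-a.e.\ $x$. A bid $b$ at value $x$ earns $(x-b)H(b)$ if $\theta=1$, and $\int_0^b(x-t)\diff H(t)$ if $\theta=0$. After integration by parts, both cases read
\[
\pi(x,b)=(x-b)H(b)+(1-\theta)\int_0^bH(t)\diff t.
\]
This function is Lipschitz on bounded sets, and $\partial_b\pi=(x-b)H'(b)-\theta H(b)$ wherever $H'(b)$ exists. Dominated convergence in $U=\int_0^1\pi(x,\beta(x))\diff F$ gives \eqref{eq:DU}, where the bracket is bounded. For $\tilde\beta=\beta$, the chain rule gives $H'(\beta)\beta'=g$ $F$-a.e., and \eqref{eq:r} follows.

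For the last claim, let $\beta_t:=\beta+t(\gamma-\beta)$. Insert $\beta_t$ as the test function in \eqref{BNE}, or as both test functions in \eqref{MVI}, divide by $t$, and let $t\downarrow0$. In the second case, which is the device of \citet{minty1962}, we use that $r_{\beta_t}\to r_\beta$ boundedly and $F$-a.e.
\end{proof}

\section{Second-price sealed-bid auction}

For $\theta=0$, the derivative in the direction of truthful bidding is the integral of a weighted square. This settles all three problems at once.

\subsection{Existence and uniqueness}

\begin{lemma}\label{la:SP}
Let $\theta=0$ and $0<\delta\le1$. Each of \eqref{BNE}, \eqref{VI} and \eqref{MVI} has $\Id$ as its only solution.
\end{lemma}

\begin{proof}
Since $\partial_b\pi=(x-b)H'(b)$ and $H'\ge0$, the bid $b=x$ is optimal. So $\Id$ solves \eqref{BNE} and hence \eqref{VI}. It solves \eqref{MVI} because
\[
DU(\gamma,\tilde\gamma)[\Id-\gamma]=\int_0^1(x-\gamma)^2H'(\gamma)\diff F\ge0,
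\]
where $H$ belongs to $\tilde\gamma$. If $\tilde\gamma=\gamma\ne\Id$, the inequality is strict, as $H'(\gamma)=g/\gamma'>0$ $F$-a.e. Thus no $\gamma\neq\Id$ solves \eqref{VI}, and by Lemma~\ref{la:derivative} none solves \eqref{BNE} or \eqref{MVI}.
\end{proof}

\subsection{Monotonicity}

All negative results come from the next lemma. The payment rule drops out of its proof, so we state it for both auctions. Recall that $c$ is a Lebesgue point of $f$ if the mean of $|f-f(c)|$ over $[c-h,c+h]$ tends to zero with $h$. Almost every point has this property, as does every point of continuity.

\begin{lemma}[Two tents]\label{la:tents}
Let $\theta\in\{0,1\}$, and let $c\in(0,1)$ be a Lebesgue point of $f$ with $f(c)>0$. Let $\beta\in\B_\delta$ be $C^1$ near $c$, with $\beta(c)<c$ and $m:=\beta'(c)>\delta$. Fix $0<s<m-\delta$ and define
\[
\tau_\pm(x):=s\max\{0,\ h-|x-(c\pm h)|\},\qquad\beta_\pm:=\beta+\tau_\pm.
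\]
For all small $h>0$, we have $\beta_\pm\in\B_\delta$ and
\begin{equation}\label{eq:repel}
DU(\beta_+)[\beta_+-\beta_-]>0,\qquad DU(\beta_-)[\beta_--\beta_+]>0.
\end{equation}
\end{lemma}

\begin{proof}
For small $h$, the tents change neither endpoint value and keep the slope above $\delta$ on $[c-2h,c+2h]$. Hence $\beta_\pm\in\B_\delta$.

The two tents have four flanks, each of width $h$, height $sh$ and area $sh^2/2$. On each flank the slope of $\beta_+$ is $z+o(1)$, uniformly as $h\to0$. Here $z=m+s$ and $z=m-s$ on the flanks of $\tau_+$, and $z=m$ on both flanks of $\tau_-$. By \eqref{eq:r}, the function $r_{\beta_+}f$ differs there from the constant
\[
\frac pz-q,\qquad\text{where }p:=(c-\beta(c))\,g(c)f(c)>0,\quad q:=\theta\,G(c)f(c),
\]
by $O(|f-f(c)|)+o(1)$. The mean of this error bound over the flank tends to zero. When we integrate against $\tau_+-\tau_-$, the four terms containing $q$ cancel, and
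\[
DU(\beta_+)[\tau_+-\tau_-]=\frac{p\,s\,h^2}{2}\Big(\frac1{m+s}+\frac1{m-s}-\frac2m\Big)+o(h^2).
\]
By \eqref{eq:convex}, this is positive for small $h$. Exchanging the roles of the two tents gives the same expansion for $DU(\beta_-)[\tau_--\tau_+]$.
\end{proof}

\begin{proposition}\label{prop:mono}
Let $0<\delta<1$. In both auctions, and for every $n$ and $F$, the operator $DU$ is not quasi-monotone on $\B_\delta$. In particular, it is not pseudo-monotone or monotone.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{la:tents} to $\beta(x)=mx$ with $\delta<m<1$, at any Lebesgue point $c\in(0,1)$ with $f(c)>0$. By \eqref{eq:repel}, the pair $(\beta_-,\beta_+)$ violates \eqref{eq:quasi}.
\end{proof}

\section{First-price sealed-bid auction}

Proposition~\ref{prop:mono} already covers monotonicity, so it remains to prove (c) and (d). In this section, $\theta=1$, and $f$ is continuous and positive on $(0,1)$. Define
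\[
\beta^*(x):=\frac1{G(x)}\int_0^xy\diff G(y),\qquad\beta^*(0):=0,\qquad\delta^*:=\inf_{0<x<1}{\beta^*}'(x).
\]
Then $0<\beta^*(x)<x$ for $x>0$. The function $\beta^*$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with ${\beta^*}'=(x-\beta^*)g/G>0$. It is therefore absolutely continuous, and $\beta^*\in\B_\delta$ exactly when $\delta\le\delta^*$. Since $(G\beta^*)'=xg$, formula \eqref{eq:r} becomes
\begin{equation}\label{eq:error}
r_\beta=\frac{xg-(G\beta)'}{\beta'}=-\frac{(Ge)'}{\beta'},\qquad e:=\beta-\beta^*.
\end{equation}

\subsection{Existence and uniqueness}

Identity \eqref{eq:error} disposes of interior solutions immediately. Suppose that $\beta$ solves \eqref{VI} and $\operatorname{ess\,inf}\beta'>\delta$. For $v\in C_c^\infty(0,1)$ and small $\varepsilon$, both $\beta+\varepsilon v$ and $\beta-\varepsilon v$ are admissible. Hence $r_\beta=0$ a.e., so $Ge$ is constant and $e=0$. The next lemma also excludes solutions on the boundary, and thereby gives uniqueness of the BNE.

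\begin{lemma}\label{la:FP}
Let $0<\delta\le\delta^*$. Each of \eqref{BNE} and \eqref{VI} has $\beta^*$ as its only solution in $\B_\delta$.
\end{lemma}

\begin{proof}
Against $\beta^*$, the bid $\beta^*(y)$ earns $(x-\beta^*(y))G(y)=\int_0^y(x-t)\diff G(t)$ at value $x$, which is largest for $y=x$. Bidding above $\beta^*(1)$ only raises the payment. So $\beta^*$ solves \eqref{BNE}. By Lemma~\ref{la:derivative}, it remains to show that any solution $\beta$ of \eqref{VI} has $e=0$.

We first show that $r_\beta=0$ a.e.\ where the excess slope $w:=\beta'-\delta\ge0$ is positive. Let $R(t):=\int_t^1r_\beta\diff F$, a Lipschitz function. Move all excess slope into an interval $I\subset[0,1]$, that is, let $\gamma(0)=0$ and $\gamma'=\delta+|I|^{-1}\chi_I\int_0^1w\diff t$. Then $\gamma(1)=\beta(1)$, so $\gamma\in\B_\delta$, and Fubini's theorem gives
\[
0\ge DU(\beta)[\gamma-\beta]=\int_0^1R\,(\gamma'-\beta')\diff t=\int_0^1(\bar R_I-R)\,w\diff t,
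\]
where $\bar R_I$ is the mean of $R$ over $I$. Shrinking $I$ to a maximum point of $R$ yields $\int_0^1(\max R-R)\,w\diff t\le0$. Thus almost every point with $w>0$ maximizes $R$, and so satisfies $0=R'=-r_\beta f$.

Where $w=0$, we have $\beta'=\delta\le{\beta^*}'$. By \eqref{eq:error}, almost every point therefore satisfies
\[
(Ge)'=Ge'+ge=0\qquad\text{or}\qquad e'\le0.
\]
Where $e>0$, both alternatives give $e'\le0$. Since $e$ is absolutely continuous and $e(0)=0$, it follows that $e\le0$ everywhere. Both alternatives now give $(Ge)'\le0$. Finally, test \eqref{VI} with $\beta^*$:
\[
0\ge DU(\beta)[-e]=\int_0^1\frac{e\,(Ge)'}{\beta'}\diff F.
\]
The integrand is nonnegative, so it vanishes a.e. Hence the absolutely continuous function $(Ge)^2$ has derivative zero a.e., and $e=0$.
\end{proof}

\begin{remark}\label{rem:range}
Let $\delta_0:=\inf f/\sup f$. From $(x-\beta^*)G=\int_0^xG\diff y$ and $F(x)^n=n\int_0^xfG\diff y$, we get
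\[
{\beta^*}'(x)=\frac{n-1}{n}\cdot\frac{f(x)\int_0^xG\diff y}{\int_0^xfG\diff y},\qquad\text{so}\qquad\delta^*\ge\frac{n-1}{n}\,\delta_0.
\]
\citet[Lemma~5.1]{bichler2023} state (c) for $\delta\le\delta_0$, without the factor $\frac{n-1}n$. The factor is needed: for two uniform bidders, $\delta_0=1$, whereas $\beta^*(x)=x/2$ is not admissible for $\delta>\frac12$. Lemma~\ref{la:FP} covers every $\delta$ for which $\beta^*$ is admissible, and hence every $\delta$ for which (c) can hold.
\end{remark}

\begin{remark}
If $\delta^*>0$, then $\beta^*$ is also the only solution of the VI on the class $\bigcup_{\delta>0}\B_\delta$ of uniformly increasing strategies. Indeed, $r_{\beta^*}=0$, and any solution on the union solves \eqref{VI} for all small $\delta$.

The consequence for learning is the same in both auctions. Let $\delta$ be as in Lemma~\ref{la:SP} or~\ref{la:FP}, and let iterates $\beta_k\in\B_\delta$ converge in $V$ to $\beta\in\B_\delta$. Suppose that they become stationary, in the sense that $\liminf_kDU(\beta_k)[\gamma-\beta_k]\le0$ for every $\gamma\in\B_\delta$. The integrands $r_{\beta_k}(\gamma-\beta_k)$ converge boundedly in measure, so $\beta$ solves \eqref{VI}. The limit is therefore the BNE.
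\end{remark}

\subsection{Non-existence of a Minty solution}

No further example is needed, because the gradient vanishes wherever a strategy coincides with $\beta^*$ on an interval.

\begin{lemma}\label{la:minty}
Let $0<\delta<\delta^*$. Every neighborhood of $\beta^*$ in $V$ contains some $\gamma\in\B_\delta$ with $DU(\gamma)[\gamma-\beta^*]>0$. Moreover, \eqref{MVI} has no solution.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{la:tents} to $\beta=\beta^*$ at any $c\in(0,1)$. On the support of $\tau_-$ we have $\beta_+=\beta^*$, so $r_{\beta_+}=0$ a.e.\ there by \eqref{eq:error}. Therefore
\[
DU(\beta_+)[\beta_+-\beta^*]=DU(\beta_+)[\tau_+-\tau_-]>0
\]
for all small $h$, while $\|\beta_+-\beta^*\|_V=O(h)$. In particular, $\beta^*$ does not solve \eqref{MVI}. By Lemmas~\ref{la:derivative} and~\ref{la:FP}, it was the only candidate.
\end{proof}

\section{A Numerical Example}

The proofs are complete, but the case treated by the original counterexamples allows an exact check. Take $n=2$, $F=\Id$, $\beta(x)=x/2$ and $s=\frac14$. All slopes are then $\frac14$, $\frac12$ or $\frac34$.

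Consider a tent centered at $a$ in the first-price auction. At distance $u$ from its foot, the tent has height $u/4$. The gradient $r$ equals $-(a-h+2u)/3$ on the rising flank and $a+h-2u$ on the falling flank. Its integral against the tent is thus $h^2(3a-2h)/36$, and $r$ vanishes elsewhere. Passing to the second-price auction adds $\int_0^1x(\tau_\pm-\tau_\mp)\diff x=\pm h^3/2$. With $a=c\pm h$, we obtain the following values.
\begin{center}
\begin{tabular}{lcc}
\toprule
& $DU(\beta_+)[\beta_+-\beta_-]$ & $DU(\beta_-)[\beta_--\beta_+]$\\
\midrule
First price & $h^2(3c+h)/36$ & $h^2(3c-5h)/36$\\
Second price & $h^2(3c+19h)/36$ & $h^2(3c-23h)/36$\\
\bottomrule
\end{tabular}
\end{center}
All four entries have the leading term $ch^2/12$ predicted in the proof of Lemma~\ref{la:tents}. They are positive for $c=\frac12$ and $0<h\le\frac1{16}$.

\section{Conclusions}

The failure of quasi-monotonicity in both auctions and the failure of the Minty condition in the first-price auction have a common cause. Wherever a bidder bids below her value, her gradient is a strictly convex function of the slope of the common bid function. Two adjacent tents isolate this convexity from the prior, the number of bidders and the payment rule.

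The VI nevertheless has no solution besides the equilibrium. In both auctions, this follows by testing a solution against the equilibrium and reading off the sign of the integrand. This identifies the limit of a learning process that comes to rest. Proving that the process does come to rest requires other tools, such as the comparison method of \citet{bichler2026}.

\begin{thebibliography}{99}

\bibitem[Bichler et~al.(2023)]{bichler2023}
Bichler M, Lunowa SB, Oberlechner M, Pieroth FR, Wohlmuth B (2023) On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.

\bibitem[Bichler et~al.(2025a)]{bichler2025a}
Bichler M, Lunowa SB, Oberlechner M, Pieroth FR, Wohlmuth B (2025a) Beyond monotonicity: On the convergence of learning algorithms in standard auction games. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 39(13). doi:10.1609/aaai.v39i13.33491.

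\bibitem[Bichler et~al.(2025b)]{bichler2025b}
Bichler M, Lunowa SB, Oberlechner M, Pieroth FR, Wohlmuth B (2025b) The convergence of learning algorithms in Bayesian auction games. Manuscript, Technical University of Munich.

\bibitem[Bichler et~al.(2026)]{bichler2026}
Bichler M, Hierhager P, H\"ohener JS (2026) Global last-iterate convergence of symmetric gradient play in M\"obius pricing games. arXiv:2611.28897.

\bibitem[Chawla and Hartline(2013)]{chawla2013}
Chawla S, Hartline JD (2013) Auctions with unique equilibria. \emph{Proceedings of the 14th ACM Conference on Electronic Commerce}, 181--196.

\bibitem[Crouzeix and Hassouni(1994)]{crouzeix1994}
Crouzeix JP, Hassouni A (1994) Quasimonotonicity of separable operators and monotonicity indices. \emph{SIAM Journal on Optimization} 4(3):649--658.

\bibitem[Debreu and Koopmans(1982)]{debreu1982}
Debreu G, Koopmans TC (1982) Additively decomposed quasiconvex functions. \emph{Mathematical Programming} 24:1--38.

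\bibitem[H\"ohener and Bichler(2026)]{hoehener2026}
H\"ohener J, Bichler M (2026) Stability beyond Minty: Numerical Lyapunov certification for equilibrium learning in Bayesian Bertrand competition. arXiv:2605.17607.

\bibitem[Krishna(2009)]{krishna2009}
Krishna V (2009) \emph{Auction Theory}, 2nd ed. (Academic Press).

\bibitem[Minty(1962)]{minty1962}
Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29(3):341--346.

\bibitem[Song et~al.(2020)]{song2020}
Song C, Zhou Z, Zhou Y, Jiang Y, Ma Y (2020) Optimistic dual extrapolation for coherent non-monotone variational inequalities. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Vickrey(1961)]{vickrey1961}
Vickrey W (1961) Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16(1):8--37.

\end{thebibliography}
\end{document}
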